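# Stochastic Convex Optimization with Flat Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Shalev-Shwartz, Srebro and Sridharan proved that the empirical minimizer of an $L$-Lipschitz, $\lambda$-strongly convex stochastic objective has sub-optimality of order $L^2/(\lambda n)$ in any dimension. The optimal dependence on the confidence has since been found. We extend this guarantee, with the optimal confidence term, to objectives that may have no curvature in $k$ directions. One might expect these directions simply to add the error of a $k$-dimensional problem. We show that they also multiply the term $L^2/(\lambda n)$, and that the factor is $\sqrt k$ up to logarithms. The upper bound holds for every empirical minimizer, and the lower bound holds for a unique one. We then show that optimally tuned regularization with $k$ unpenalized coordinates has rate $k^{1/4}/\sqrt n+k/n$, up to the fourth root of a logarithm.

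## 1 Introduction

Let $f(\mathbf w;\theta)$ be convex in $\mathbf w$. We wish to solve

$$\min_{\mathbf w\in\mathbf W}F(\mathbf w),\qquad F(\mathbf w)=\mathbb E_\theta[f(\mathbf w;\theta)],\tag{1}$$

given independent draws $\theta_1,\dots,\theta_n$ from the unknown distribution of $\theta$. An *empirical minimizer* is any point $\hat{\mathbf w}\in\mathbf W$ that minimizes

$$\hat F(\mathbf w)=\hat{\mathbb E}[f(\mathbf w;\theta)]=\frac1n\sum_{i=1}^nf(\mathbf w;\theta_i).\tag{2}$$

Its sub-optimality is $F(\hat{\mathbf w})-F(\mathbf w^\star)$, where $\mathbf w^\star$ solves (1).

Shalev-Shwartz, Srebro and Sridharan [1] showed that empirical minimization can fail for Lipschitz convex objectives, and that strong convexity repairs it. Their main result [1, Theorem 5] uses uniform stability [2] to bound the sub-optimality by $\mathcal O(L^2/(\delta\lambda n))$ with probability $1-\delta$. They conjectured a logarithmic dependence on $\delta$. Building on [3, 4], Klochkov and Zhivotovskiy [5] proved this up to a factor $\log n$. Nguyen-Cung and Nguyen [6] recently removed that factor and obtained

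$$F(\hat{\mathbf w})-F(\mathbf w^\star)\le\mathcal O\left(\frac{L^2\log(1/\delta)}{\lambda n}\right).\tag{3}$$

The rate (3) is optimal, but its hypothesis is fragile. A single unpenalized coordinate, such as an intercept, can make the strong convexity parameter zero. The extension in [6] to empirical quadratic growth still requires growth in every direction away from the set of empirical minimizers.

A separate line of work assumes no curvature and bounds the dimension instead. On a ball of radius $B$ in $\mathbb R^k$, the worst empirical minimizer has sub-optimality of order $LB(k/n+1/\sqrt n)$, up to logarithms. The lower bound is due to Feldman [7] and the upper bound to Carmon, Livni and Yehudayoff [8].

We prove a guarantee that contains both results. Suppose the objective is strongly convex except along a $k$-dimensional subspace, and the projection of the domain on that subspace has radius $B$. Then, with probability $1-\delta$, every empirical minimizer has sub-optimality

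$$\mathcal O\left(\frac{L^2\big(\log(e/\delta)+\sqrt{k\log(en/k)}\big)}{\lambda n}+LB\left(\frac kn+\sqrt{\frac{\log(e/\delta)}n}\right)\right).\tag{4}$$

For $k=0$ we have $B=0$ and recover (3). When all directions are flat we may let $\lambda\to\infty$, and we recover the bound of [8] with no logarithm on $k/n$.

The term $L^2\sqrt k/(\lambda n)$ is visible at neither extreme. We show that it is necessary, so the sum of the two known rates is not a valid bound. It also does not follow from a union bound applied to (3): a net of the flat coordinates has size exponential in $k$, which costs a factor $k$.

The square root comes from a property of strongly convex minimization that uniform stability misses. Deleting $b$ arbitrary sample points can move the minimizer by order $bL/(\lambda n)$. Deleting $b$ *random* points moves it only by order $\sqrt b\,L/(\lambda n)$, for every sample. We use the deleted points as a validation set, with a different value of $b$ for each quantile of the loss.

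Several ingredients come from earlier work. Splitting the loss into a linear part and a non-negative Bregman divergence is the approach of [8]. Treating part of the sample as held out goes back to symmetrization [9] and underlies the analysis of stable compression schemes [10]. Our example uses Feldman's maximum of thresholded linear functions [7], and it makes the minimizer encode the sample, as do Burla and Livni [11].

## 2 Setup and Background

As in [1], $\mathbf W$ is a compact convex subset of a Hilbert space, which we may take to be separable. The function $f(\mathbf w;\theta)$ is integrable in $\theta$ and $L$-Lipschitz in $\mathbf w\in\mathbf W$. No smoothness is assumed.

We call $f$ *$\lambda$-strongly convex outside $k$ directions* if there is an orthogonal projection $\Pi$ of rank $k$ such that, with $\Pi^\perp=I-\Pi$,

$$\mathbf w\mapsto f(\mathbf w;\theta)-\tfrac\lambda2\|\Pi^\perp\mathbf w\|^2\quad\text{is convex on }\mathbf W\text{ for every }\theta.\tag{5}$$

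The problem has *flat radius* $B$ if $\Pi\mathbf W$ lies in a ball of radius $B$. The domain need not be a product, and $f$ may couple the two components arbitrarily. For $k=0$, condition (5) is ordinary strong convexity and we take $B=0$.

Throughout, $0\le k\le n$, $\delta\in(0,1)$, and

$$\gamma=\frac{L^2}{\lambda n},\qquad t=\log\frac e\delta,\qquad\kappa=k\log\frac{en}k\quad(\kappa=0\text{ if }k=0).$$

The letter $C$ denotes a universal constant whose value may change between occurrences.

The two known extremes are as follows. We quote them for comparison; our upper bounds do not use them.

**Theorem 1.** [6] *If $f$ is $L$-Lipschitz and $\lambda$-strongly convex, then $F(\hat{\mathbf w})-F(\mathbf w^\star)\le C\gamma t$ with probability at least $1-\delta$.*

**Theorem 2.** [7, 8] *For bounded convex $1$-Lipschitz objectives on the unit ball of $\mathbb R^k$, a sample of size $\tilde{\mathcal O}(k/\epsilon+1/\epsilon^2)$ suffices for all empirical minimizers to be $\epsilon$-optimal with constant probability. In the worst case, a sample of size $\Omega(k/\epsilon+1/\epsilon^2)$ is necessary.*

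### Optimality Conditions

We need one standard fact. Let $r$ be a convex quadratic, and let $\mathbf w_0$ minimize $F+r$ over $\mathbf W$. Then there is a measurable map $\mathbf g(\theta)$ with $\|\mathbf g(\theta)\|\le L$ such that, almost surely and for all $\mathbf w\in\mathbf W$,

$$f(\mathbf w;\theta)\ge f(\mathbf w_0;\theta)+\langle\mathbf g(\theta),\mathbf w-\mathbf w_0\rangle,\qquad\langle\mathbb E\mathbf g+\nabla r(\mathbf w_0),\mathbf w-\mathbf w_0\rangle\ge0.\tag{6}$$

To see this, extend $f(\cdot;\theta)$ to the whole space by $\mathbf x\mapsto\min_{\mathbf w\in\mathbf W}\{f(\mathbf w;\theta)+L\|\mathbf x-\mathbf w\|\}$, which is convex and $L$-Lipschitz. Then apply first-order optimality, together with the fact that every subgradient of the expectation is the expectation of a measurable selection of subgradients [12, Theorem 2.7.2]. The same statement applies to the empirical distribution.

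## 3 Flat Directions Multiply the Error

Theorems 1 and 2 suggest the rate $\gamma+LB(k/n+1/\sqrt n)$ under (5). We now construct a problem on which this fails. The curved coordinates of its empirical minimizer separate samples that differ in at least $j$ points. The flat coordinates store a color that separates samples differing in fewer than $j$ points.

Fix $1\le k\le n$, positive $L,\lambda,B$, and a parameter $s\in[1/n,1]$. Put

$$K=\frac{k\log(2/s)}{\log(2n)}\le k.$$

Let $\theta$ be uniform on $\{1,\dots,N\}$, where $N=5n^2$. With probability at least $0.9$ the sample points are distinct, and we then identify the sample with a set. The letters $S,T$ range over $n$-element subsets of $\{1,\dots,N\}$, and $d(S,T)=|S\setminus T|$.

We first choose the colors. By a volume comparison, the unit ball of $\mathbb R^{k-1}$ contains at least $(4/s)^{(k-1)/2}$ points at mutual distance at least $\sqrt s/2$. Lifting them to a hemisphere gives as many unit vectors in $\mathbb R^k$, with pairwise inner products at most $1-s/8$.

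Let $j$ be the largest integer in $[1,n]$ with

$$(nN)^{j-1}\le(4/s)^{(k-1)/2}.$$

Then $j\ge K/12$. This is clear if $j=n$ or $k=1$. Otherwise, maximality and $nN\le(2n)^3$ give $j>(k-1)\log(4/s)/(6\log(2n))\ge K/12$.

At most $(nN)^{j-1}$ sets, including $S$ itself, are within distance $j-1$ of $S$. Greedy coloring therefore assigns unit vectors $\mathbf v_S\in\mathbb R^k$ such that

$$\langle\mathbf v_S,\mathbf v_T\rangle\le1-s/8\qquad\text{whenever }0<d(S,T)<j.$$

Next, take two unit vectors in the plane with inner product $2^{-1/(2j)}$. Let $\mathbf u_S$ be the $N$-fold tensor product that uses the first vector at positions in $S$ and the second elsewhere. Then

$$\langle\mathbf u_S,\mathbf u_T\rangle=2^{-d(S,T)/j}.$$

Finally, let $\mathbf a_S\in\mathbb R^N$ be the indicator of $S$ divided by $n$, and set

$$\alpha=\frac L{8\lambda},\qquad\sigma=\frac{\alpha\sqrt j}{2n},\qquad\epsilon=\min\left\{\frac\sigma2,\frac{sB}8\right\},\qquad\mathbf w_S=(\alpha\mathbf a_S,\ \sigma\mathbf u_S,\ B\mathbf v_S).$$

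The domain $\mathbf W$ is the convex hull of $0$ and all the $\mathbf w_S$. For $\mathbf w=(\mathbf x,\mathbf y,\mathbf z)$, define

$$\begin{aligned}f_{(7)}(\mathbf w;\theta)&=q(\mathbf w;\theta)+h(\mathbf w;\theta),\\ q(\mathbf w;\theta)&=\frac\lambda2\big(\|\mathbf x\|^2+\|\mathbf y\|^2\big)-2\lambda\alpha\,\mathbf x[\theta]+\frac{\lambda\alpha}{2n}\langle\mathbf 1,\mathbf x\rangle,\\ h(\mathbf w;\theta)&=\frac L4\max_{T\not\ni\theta}\Big[\epsilon+\big(\langle\mathbf y,\mathbf u_T\rangle-\sigma\big)+\big(\langle\mathbf z,\mathbf v_T\rangle-B\big)\Big]_+.\end{aligned}\tag{7}$$

Condition (5) holds with $\Pi$ the projection on $\mathbf z$, and the flat radius is $B$. On $\mathbf W$ we have $\|(\mathbf x,\mathbf y)\|\le\alpha\sqrt{2/n}$. The Lipschitz constant is therefore at most $\lambda\alpha(\sqrt2+2+\sqrt5/2)+\sqrt2L/4<L$.

We claim that $\mathbf w_S$ is the unique empirical minimizer on the sample $S$. The gradient of $\hat{\mathbb E}q$ at $\mathbf w_S$ is

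$$\mathbf G=\lambda\left(-\alpha\mathbf a_S+\tfrac\alpha{2n}\mathbf 1,\ \sigma\mathbf u_S,\ 0\right).$$

For $T\ne S$ and $d=d(S,T)$, the inequality $1-2^{-x}\le x$ gives

$$\langle\mathbf G,\mathbf w_T-\mathbf w_S\rangle=\frac{\lambda\alpha^2d}{n^2}-\lambda\sigma^2\big(1-2^{-d/j}\big)\ge\frac{3\lambda\alpha^2d}{4n^2}>0.$$

Also $\langle\mathbf G,0-\mathbf w_S\rangle=\lambda\alpha^2/(2n)-\lambda\sigma^2>0$, since $j\le n$. Hence $\mathbf w_S$ is the unique minimizer of $\hat{\mathbb E}q$ on $\mathbf W$.

As $h\ge0$, it remains to check that $h(\mathbf w_S;\theta)=0$ for $\theta\in S$. Each $T$ in the maximum then differs from $S$, and both terms in parentheses are non-positive. If $d(S,T)\ge j$, the first is at most $-\sigma/2$. If $d(S,T)<j$, the second is at most $-sB/8$. In either case the bracket vanishes, which proves the claim.

We now evaluate the population objective. Write $\mathbf w\in\mathbf W$ as a convex combination with total weight $\beta$ on the points $\mathbf w_T$. Then $\langle\mathbf 1,\mathbf x\rangle=\alpha\beta$, and since $\frac1{2n}-\frac2N\ge\frac1{10n}$,

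$$\mathbb E\,q(\mathbf w;\theta)\ge\frac\lambda2\big(\|\mathbf x\|^2+\|\mathbf y\|^2\big)+\frac{\lambda\alpha^2\beta}{10n}.\tag{8}$$

Since $f_{(7)}(0;\theta)=0$, the optimum is $\mathbf w^\star=0$, with value zero. A fresh $\theta$ lies outside $S$ with probability at least $4/5$. For such a $\theta$, the choice $T=S$ gives $h(\mathbf w_S;\theta)\ge L\epsilon/4$. Thus

$$F_{(7)}(\mathbf w_S)\ge\frac{\lambda\alpha^2}{10n}+\frac{L\epsilon}5=\frac\gamma{640}+\min\left\{\frac{\gamma\sqrt j}{160},\frac{sLB}{40}\right\}.$$

Using $\sqrt j\ge\sqrt K/4$, we have proved the following.

**Theorem 3.** *Let $1\le k\le n$, $L,\lambda,B>0$ and $s\in[1/n,1]$. There is a finite-dimensional $L$-Lipschitz problem, $\lambda$-strongly convex outside $k$ directions and of flat radius $B$, such that with probability at least $0.9$ the empirical minimizer is unique and*

$$F(\hat{\mathbf w})-F(\mathbf w^\star)\ge\frac1{640}\left(\gamma+\min\left\{sLB,\ \gamma\sqrt{\frac{k\log(2/s)}{\log(2n)}}\right\}\right).$$

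The choice $s=1$ gives order $\min\{LB,\gamma\sqrt{k/\log(2n)}\}$ for all parameters. If $\gamma\sqrt k\le LBn^{-a}$ for a fixed $a\in(0,1]$, the choice $s=n^{-a}$ gives order $\gamma\sqrt k$ with no logarithm.

For example, take $L=B=1$, $\lambda=n^{-1/2}$ and $k=\lceil\sqrt n\rceil$. The two known rates sum to order $n^{-1/2}$, while the sub-optimality is $\Omega(n^{-1/4})$.

## 4 Empirical Minimization of a Partially Strongly Convex Objective

Our main result is that the example is essentially the worst case.

**Theorem 4.** *Let $f$ be $L$-Lipschitz and $\lambda$-strongly convex outside $k$ directions, with flat radius $B$. For any distribution of $\theta$, with probability at least $1-\delta$, every empirical minimizer satisfies*

$$F(\hat{\mathbf w})-F(\mathbf w^\star)\le C\left(\frac{L^2t}{\lambda n}+\min\left\{LB,\ \frac{L^2\sqrt\kappa}{\lambda n}+LB\left(\frac kn+\sqrt{\frac tn}\right)\right\}\right).\tag{9}$$

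*Proof.* We prove (9) with failure probability $12\delta$. Rescaling $\delta$ then changes only $C$.

**Step 1: removing the linear part.** Take $\mathbf g$ from (6) with $\mathbf w_0=\mathbf w^\star$ and $r=0$. Define

$$\ell(\mathbf w;\theta)=f(\mathbf w;\theta)-f(\mathbf w^\star;\theta)-\langle\mathbf g(\theta),\mathbf w-\mathbf w^\star\rangle,\qquad A(\mathbf w)=\langle\mathbb E\mathbf g,\mathbf w-\mathbf w^\star\rangle.$$

Then $A\ge0$ on $\mathbf W$, and

$$F(\mathbf w)-F(\mathbf w^\star)=\mathbb E\ell(\mathbf w;\theta)+A(\mathbf w).$$

The function $\ell$ is $2L$-Lipschitz. By (5) and (6),

$$\tfrac\lambda2\|\Pi^\perp(\mathbf w-\mathbf w^\star)\|^2\le\ell(\mathbf w;\theta)\le2L\|\mathbf w-\mathbf w^\star\|.\tag{10}$$

Let $\boldsymbol\xi=\hat{\mathbb E}\mathbf g-\mathbb E\mathbf g$. For an empirical minimizer $\hat{\mathbf w}$, put $Y=\hat{\mathbb E}\ell(\hat{\mathbf w};\theta)+A(\hat{\mathbf w})$. From $\hat F(\hat{\mathbf w})\le\hat F(\mathbf w^\star)$ and (10),

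$$Y\le-\langle\boldsymbol\xi,\hat{\mathbf w}-\mathbf w^\star\rangle\le\|\boldsymbol\xi\|\left(\sqrt{2Y/\lambda}+2B\right)\le\frac Y2+\frac{\|\boldsymbol\xi\|^2}\lambda+2B\|\boldsymbol\xi\|.$$

We have $\mathbb E\|\boldsymbol\xi\|\le L/\sqrt n$, and changing one sample point changes $\|\boldsymbol\xi\|$ by at most $2L/n$. By McDiarmid's inequality, $\|\boldsymbol\xi\|\le3L\sqrt{t/n}$ with probability at least $1-\delta$. On this event, every empirical minimizer satisfies

$$Y\le18\gamma t+12LB\sqrt{t/n}.\tag{11}$$

It remains to compare $\mathbb E\ell(\hat{\mathbf w};\theta)$ with $\hat{\mathbb E}\ell(\hat{\mathbf w};\theta)$. By (11), we can afford to lose a constant factor.

**Step 2: deleting a random block.** Fix $\mathbf c$ in the range of $\Pi$, and let $r_{\mathbf c}(\mathbf w)=\frac\lambda2\|\Pi\mathbf w-\mathbf c\|^2$. Each function $f(\cdot;\theta)+r_{\mathbf c}$ is $\lambda$-strongly convex. Let $\mathbf w_{\mathbf c}$ minimize $\hat F+r_{\mathbf c}$ over $\mathbf W$. For a set $I$ of $b$ indices, $1\le b\le n/2$, let $\mathbf w_{\mathbf c}^I$ minimize

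$$\Phi_I(\mathbf w)=\frac1{n-b}\sum_{i\notin I}f(\mathbf w;\theta_i)+r_{\mathbf c}(\mathbf w).$$

Fix the sample. The empirical version of (6) provides subgradients $\mathbf g_1,\dots,\mathbf g_n$ at $\mathbf w_{\mathbf c}$, which do not depend on $I$. Let $\bar{\mathbf g}$ be their mean, and $\bar{\mathbf g}_{-I}$ their mean over $i\notin I$. Write $\mathbf e=\mathbf w^I_{\mathbf c}-\mathbf w_{\mathbf c}$. Using strong convexity of $\Phi_I$ at both points, and then (6),

$$-\tfrac\lambda2\|\mathbf e\|^2\ge\Phi_I(\mathbf w^I_{\mathbf c})-\Phi_I(\mathbf w_{\mathbf c})\ge\langle\bar{\mathbf g}_{-I}+\nabla r_{\mathbf c}(\mathbf w_{\mathbf c}),\mathbf e\rangle+\tfrac\lambda2\|\mathbf e\|^2\ge\langle\bar{\mathbf g}_{-I}-\bar{\mathbf g},\mathbf e\rangle+\tfrac\lambda2\|\mathbf e\|^2.$$

Consequently

$$\lambda\|\mathbf e\|\le\|\bar{\mathbf g}_{-I}-\bar{\mathbf g}\|=\frac1{n-b}\Big\|\sum_{i\in I}(\mathbf g_i-\bar{\mathbf g})\Big\|.$$

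For a uniformly random $I$, the last norm has second moment

$$\frac{b(n-b)}{n-1}\cdot\frac1n\sum_i\|\mathbf g_i-\bar{\mathbf g}\|^2\le bL^2.$$

Markov's inequality now gives, for every sample,

$$\Pr_I\left[\|\mathbf w^I_{\mathbf c}-\mathbf w_{\mathbf c}\|\le\frac{4L\sqrt b}{\lambda n}\right]\ge\frac34.\tag{12}$$

**Step 3: comparing quantiles.** For $p\in(0,1)$, let

$$Q(\mathbf w,p)=\inf\{u\ge0:\Pr_\theta[\ell(\mathbf w;\theta)>u]\le p\},$$

and define $\hat Q$ in the same way from the empirical distribution. The function $Q$ is non-increasing in $p$ and $2L$-Lipschitz in $\mathbf w$. Moreover,

$$\int_0^1Q(\mathbf w,p)\,dp=\mathbb E\ell(\mathbf w;\theta),\qquad\Pr_\theta[\ell(\mathbf w;\theta)>Q(\mathbf w,p)]\le p\le\Pr_\theta[\ell(\mathbf w;\theta)\ge Q(\mathbf w,p)].$$

The corresponding facts hold for $\hat Q$.

We claim that for fixed $\mathbf c$, $\tau\ge1$ and $p\in[18\tau/n,1)$, with probability at least $1-4e^{-\tau}$,

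$$Q(\mathbf w_{\mathbf c},p)\le\hat Q(\mathbf w_{\mathbf c},p/4)+48\gamma\sqrt{\tau/p}.\tag{13}$$

Let $b=\lceil8\tau/p\rceil$, so that $b\le9\tau/p\le n/2$. Draw a uniformly random set $I$ of size $b$, independently of the sample. Call $i\in I$ *large* if $\ell(\mathbf w_{\mathbf c}^I;\theta_i)\ge Q(\mathbf w_{\mathbf c}^I,p)$. Let $\mathcal E$ be the event that at most $bp/2$ indices are large.

Condition first on $I$ and on the points outside $I$. This determines $\mathbf w_{\mathbf c}^I$. The indices in $I$ are then large independently, each with probability at least $p$. Chernoff's bound gives

$$\Pr[\mathcal E]\le e^{-bp/8}\le e^{-\tau}.$$

Now condition instead on a sample that violates (13). The number of $i\in I$ with $\ell(\mathbf w_{\mathbf c};\theta_i)>\hat Q(\mathbf w_{\mathbf c},p/4)$ has mean at most $bp/4$. It is therefore at most $bp/2$ with probability at least $1/2$. With probability at least $1/4$, this event and the event in (12) both occur. When they do, every large index satisfies

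$$\ell(\mathbf w_{\mathbf c};\theta_i)\ge Q(\mathbf w_{\mathbf c},p)-4L\|\mathbf w_{\mathbf c}^I-\mathbf w_{\mathbf c}\|\ge Q(\mathbf w_{\mathbf c},p)-48\gamma\sqrt{\tau/p}>\hat Q(\mathbf w_{\mathbf c},p/4),$$

and so $\mathcal E$ occurs. Hence $\frac14\Pr[\text{(13) fails}]\le\Pr[\mathcal E]$, which proves the claim.

**Step 4: covering the flat directions.** For every empirical minimizer $\hat{\mathbf w}$ and every $\mathbf c$, strong convexity gives

$$\tfrac\lambda2\|\hat{\mathbf w}-\mathbf w_{\mathbf c}\|^2\le(\hat F+r_{\mathbf c})(\hat{\mathbf w})-(\hat F+r_{\mathbf c})(\mathbf w_{\mathbf c})\le r_{\mathbf c}(\hat{\mathbf w}).$$

That is,

$$\|\hat{\mathbf w}-\mathbf w_{\mathbf c}\|\le\|\Pi\hat{\mathbf w}-\mathbf c\|.\tag{14}$$

Let $p_0=\min\{1,36(k+t)/n\}$. We show that, with probability at least $1-5\delta$, every empirical minimizer satisfies

$$\int_{p_0}^1Q(\hat{\mathbf w},p)\,dp\le8\,\hat{\mathbb E}\ell(\hat{\mathbf w};\theta)+8LBp_0+C\gamma\sqrt{t+\kappa}.\tag{15}$$

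We may assume $p_0<1$. Put $p_l=2^lp_0$ for $l=0,\dots,m$, where $m$ is the largest index with $p_m<1$. Let $\mathcal N_l$ be a $4^{-l}B$-net of $\Pi\mathbf W$ of size at most $(3\cdot4^l)^k$. Set

$$\tau_l=t+k\log(3\cdot4^l)+\min\{l,m-l\}.$$

Then $\tau_l\le2(k+t)(1+l)\le2^{l+1}(k+t)$, so $p_l\ge18\tau_l/n$. Apply (13) with $(p_l,\tau_l)$ for every $l$ and every $\mathbf c\in\mathcal N_l$. The total failure probability is at most

$$4e^{-t}\sum_{l=0}^me^{-\min\{l,m-l\}}\le5\delta.$$

Suppose none of these inequalities fails. For each $l$, choose the point of $\mathcal N_l$ nearest to $\Pi\hat{\mathbf w}$. By (14) and the Lipschitz property of $Q$ and $\hat Q$,

$$Q(\hat{\mathbf w},p_l)\le\hat Q(\hat{\mathbf w},p_l/4)+4^{1-l}LB+48\gamma\sqrt{\tau_l/p_l}.$$

The integral in (15) is at most $\sum_lp_lQ(\hat{\mathbf w},p_l)$, so there are three sums to bound. The first two are

$$\sum_lp_l\hat Q(\hat{\mathbf w},p_l/4)\le8\sum_l\int_{p_l/8}^{p_l/4}\hat Q(\hat{\mathbf w},p)\,dp\le8\,\hat{\mathbb E}\ell(\hat{\mathbf w};\theta),\qquad\sum_lp_l4^{1-l}LB\le8LBp_0.$$

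For the third, note that $2^m\le n/k$ when $k\ge1$. Thus $\tau_l\le t+2\kappa+(m-l)$ for all $k\ge0$. Since $p_l\le2^{l-m}$,

$$\sum_l\sqrt{\tau_lp_l}\le\sum_{i\ge0}2^{-i/2}\sqrt{t+2\kappa+i}\le C\sqrt{t+\kappa}.$$

This proves (15).

Combine (15) with (11), and use $p_0\le36(k/n+\sqrt{t/n})$. With probability at least $1-6\delta$, every empirical minimizer satisfies

$$F(\hat{\mathbf w})-F(\mathbf w^\star)\le\int_0^{p_0}Q(\hat{\mathbf w},p)\,dp+C\left(\gamma(t+\sqrt\kappa)+LB\left(\frac kn+\sqrt{\frac tn}\right)\right).\tag{16}$$

**Step 5: the largest values of the loss.** By (10), every $\mathbf w\in\mathbf W$ satisfies $\|\mathbf w-\mathbf w^\star\|^2\le4B^2+(4L/\lambda)\|\mathbf w-\mathbf w^\star\|$. Hence

$$\|\mathbf w-\mathbf w^\star\|\le2B+4L/\lambda.\tag{17}$$

If $k=0$, then $B=0$ and $\ell\le8L^2/\lambda$. The integral in (16) is at most $288\gamma t$, and the theorem follows for $k=0$, with failure probability $6\delta$.

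For general $k$, we claim that with probability at least $1-6\delta$ there is a point $\tilde{\mathbf w}\in\mathbf W$ such that

$$F(\tilde{\mathbf w})-F(\mathbf w^\star)\le C\gamma t,\qquad\|\hat{\mathbf w}-\tilde{\mathbf w}\|\le6B\quad\text{for every empirical minimizer }\hat{\mathbf w}.\tag{18}$$

If $\lambda B\ge L$, take $\tilde{\mathbf w}=\mathbf w^\star$ and use (17). Otherwise take $\tilde{\mathbf w}=\mathbf w_{\mathbf c}$ with $\mathbf c=\Pi\mathbf w^\star$. The objective $f+r_{\mathbf c}$ is then $3L$-Lipschitz and $\lambda$-strongly convex, with $r_{\mathbf c}\ge0$ and $r_{\mathbf c}(\mathbf w^\star)=0$. The case $k=0$, applied to this objective, gives the first part of (18). The second part follows from (14).

By (18),

$$\int_0^{p_0}Q(\hat{\mathbf w},p)\,dp\le\mathbb E\ell(\tilde{\mathbf w};\theta)+12LBp_0\le C\gamma t+12LBp_0.$$

Substituting in (16) gives (9) with the second entry of the minimum. Also, (18) directly gives $F(\hat{\mathbf w})-F(\mathbf w^\star)\le C\gamma t+6LB$, which is (9) with the first entry. □

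Each term of (9) is needed. The terms $\gamma t$ and $LB\sqrt{t/n}$ are the usual one-dimensional costs of estimating a mean, for $t$ up to order $n$. The term $LBk/n$ is needed by Theorem 2. The term $\gamma\sqrt\kappa$ is needed, up to logarithms, by Theorem 3.

Theorem 4 also applies when the curvature is uneven. Suppose $\mathbf W$ has radius $B$ and $f(\mathbf w;\theta)-\frac12\langle\mathbf w,H\mathbf w\rangle$ is convex, where $H$ is a positive semidefinite matrix with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Theorem 1 uses only $\lambda_1$. Theorem 4 holds with $\lambda=\lambda_{k+1}$, for whichever $k$ gives the best bound.

The term $LB\sqrt{t/n}$ arises because the *population* objective may be flat. If only the individual objectives are flat, a fast rate survives.

**Theorem 5.** *Let $f$ be $L$-Lipschitz and $\lambda$-strongly convex outside $k$ directions. Suppose that, for some $\mu>0$, $F(\mathbf w)-F(\mathbf w^\star)\ge\frac\mu2\|\Pi(\mathbf w-\mathbf w^\star)\|^2$ on $\mathbf W$. With probability at least $1-\delta$, every empirical minimizer satisfies*

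$$F(\hat{\mathbf w})-F(\mathbf w^\star)\le C\left(\frac{L^2(t+\sqrt\kappa)}{\lambda n}+\frac{L^2}\mu\left(\frac tn+\frac{k^2}{n^2}\right)\right).$$

*Proof.* Let $R$ be the expression multiplying $C$, and let

$$\mathbf W_\rho=\{\mathbf w\in\mathbf W:\|\Pi(\mathbf w-\mathbf w^\star)\|\le\rho\}.$$

Apply Theorem 4 on $\mathbf W_\rho$, which has flat radius $\rho$, and then the inequality of arithmetic and geometric means. With probability at least $1-\delta$, every minimizer of $\hat F$ on $\mathbf W_\rho$ has sub-optimality at most $C_1R+\mu\rho^2/8$, for a universal $C_1$.

Choose $\rho$ so that $\mu\rho^2=8C_1R$. The bound becomes $\mu\rho^2/4$, so by the growth assumption all these minimizers satisfy $\|\Pi(\mathbf w-\mathbf w^\star)\|<\rho$. They are therefore local, and hence global, minimizers of $\hat F$ on $\mathbf W$. The set of global minimizers is convex, meets $\mathbf W_\rho$, and contains no point with $\|\Pi(\mathbf w-\mathbf w^\star)\|=\rho$. It thus lies in $\mathbf W_\rho$, and all its points have sub-optimality at most $2C_1R$. □

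For $\mu=\lambda$ and $k\le n^{2/3}$, the bound is $C\gamma(t+\sqrt\kappa)$. The factor $\sqrt k$ is needed here too, up to logarithms. In example (7), take $s=1$ and $B=\alpha/\sqrt{5n}$. Since $\|\mathbf z\|\le\beta B$, inequality (8) gives $F_{(7)}(\mathbf w)\ge\frac\lambda2\|\mathbf w\|^2$, so the growth assumption holds. As $LB$ is of order $\gamma\sqrt n$, the sub-optimality is still $\Omega(\gamma\sqrt{k/\log(2n)})$.

## 5 Regularization

Now let $f$ be only convex and $L$-Lipschitz, with $\|\mathbf w\|\le B$ on $\mathbf W$. In [1, Theorem 6] such problems are solved by penalizing every coordinate. We leave the range of a fixed rank-$k$ projection $\Pi$ unpenalized:

$$\min_{\mathbf w\in\mathbf W}\left(\hat F(\mathbf w)+\tfrac\lambda2\|\Pi^\perp\mathbf w\|^2\right).\tag{19}$$

**Theorem 6.** *Let $\lambda=\frac LB\sqrt{(t+\sqrt\kappa)/n}$. With probability at least $1-\delta$, every solution $\hat{\mathbf w}_\lambda$ of (19) satisfies*

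$$F(\hat{\mathbf w}_\lambda)-F(\mathbf w^\star)\le CLB\left(\frac{\kappa^{1/4}+\sqrt t}{\sqrt n}+\frac kn\right).$$

*Conversely, for all $1\le k\le n$ and every $\lambda\ge0$, there is such a problem on which, with probability at least $0.9$, the solution of (19) is unique and has sub-optimality $\Omega(LBk^{1/4}/\sqrt n)$.*

*Proof.* If $\lambda B>L$, the upper bound follows from the trivial bound $2LB$. Otherwise the penalized objective is $2L$-Lipschitz and satisfies (5). The penalty lies in $[0,\lambda B^2/2]$, so Theorem 4 gives

$$F(\hat{\mathbf w}_\lambda)-F(\mathbf w^\star)\le\frac{\lambda B^2}2+C\left(\frac{L^2(t+\sqrt\kappa)}{\lambda n}+LB\left(\frac kn+\sqrt{\frac tn}\right)\right).$$

Substituting the value of $\lambda$ proves the upper bound.

For the converse, rescale so that $L=B=1$. Put $\lambda_0=k^{1/4}/(2\sqrt n)$ and $c=1/1280$. Build example (7) with Lipschitz constant $1/2$, flat radius $1/2$, curvature $\lambda_0$ and $s=n^{-1/4}$. Its domain lies in the unit ball, because $\alpha\sqrt{2/n}\le1/2$. We have $K\ge k/4$, so both entries of the minimum in Theorem 3 are at least $\lambda_0/2$. With probability at least $0.9$, the empirical minimizer is thus unique and has sub-optimality at least $c\lambda_0$.

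If $\lambda\le c\lambda_0$, take $f=f_{(7)}-\frac\lambda2\|\Pi^\perp\mathbf w\|^2$. This function is convex and $1$-Lipschitz, and (19) becomes empirical minimization of $f_{(7)}$. The sub-optimality with respect to $f$ is at least $c\lambda_0-\lambda/2\ge c\lambda_0/2$.

If $\lambda>c\lambda_0$, let the domain be the segment $[0,1]$ in a penalized direction, and take $f(w;\theta)=-\min\{\lambda,1\}\,w/2$. The solution of (19) is at most $1/2$. Its sub-optimality is at least $\min\{\lambda,1\}/4\ge c\lambda_0/4$. □

The term $k/n$ is also needed for every $\lambda$. This follows from Theorem 2 on a domain inside the range of $\Pi$, where the penalty vanishes. At constant confidence, Theorem 6 is therefore tight up to a factor $\log^{1/4}(en/k)$. The penalty that achieves it is about $k^{1/4}$ times the usual $L/(B\sqrt n)$: exempting some coordinates calls for a stronger penalty on the others.

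## 6 Summary

The guarantee of [1] for empirical minimization does not require curvature in every direction. At constant confidence, with $1\le k\le n$ flat directions of radius $B$, the worst-case sub-optimality is

$$\frac{L^2}{\lambda n}+\min\left\{LB,\ \frac{L^2\sqrt k}{\lambda n}\right\}+LB\left(\frac kn+\frac1{\sqrt n}\right),$$

up to constants and a logarithmic factor in the middle term alone. That term measures the interaction between the curved and the flat coordinates.

We have not determined this logarithmic factor. When $\gamma\sqrt k\le LBn^{-a}$ for a fixed $a>0$, our upper and lower bounds differ by $\mathcal O(\sqrt{\log(en/k)})$. In general they differ by $\mathcal O(\log(2n))$. We have also not tried to minimize the number of curved coordinates in example (7), which is finite but very large.
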